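# A short proof of re-encryption free stabilization under homomorphic encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Ma, Kim and Xu proved that, for an observable process and a stabilizing controller with rational coefficients, an encrypted scheme with a finite modulus reproduces the control input asymptotically without re-encrypting it. We give a shorter, self-contained proof for the same scheme, with the same bounds on the modulus and the quantizer range. The key fact is that the three messages sent to the actuator are delayed quantizer outputs multiplied by fixed matrices. It then suffices to check that the unencrypted trajectory solves the encrypted equations. As the original theorem also requires, the initial errors have known bounds and the actuator knows the initial state of the controller. The original proof treats a constant reference. Ours also covers, with adjusted bounds, references whose increments decay as fast as the quantization step.

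## I. Introduction

Homomorphic encryption (HE) lets a remote computer evaluate a control law without seeing the signals [1]. Its plaintexts are integers modulo some $q$. This is an obstacle for dynamic controllers, since clearing denominators at every step makes the stored state outgrow any modulus [2]. One remedy is re-encryption, where the actuator returns a fresh ciphertext of the control input to the controller [3].

Another line of work lets the state grow and recovers the input from residues. Kim, Schulze Darup, Sandberg and Johansson [4] combine this with the zooming quantizer of [5], and Feng and Kim [6] use the zooming-in factor itself to clear denominators. Feng, Ma, Kim and Xu [7] extend the approach to a pre-given controller. They add a deadbeat observer, so that the factor can be arbitrarily small however slow the given loop is.

This paper reproves their main result, [7, Theorem 1]. The only earlier proof we know of is the one in [7]. It carries five statements through a joint induction: four correct decodings and the absence of saturation. It rewrites two of the messages through consecutive reference estimation errors, imports a bound on those errors from [6], and verifies the three actuator updates in turn.

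Two observations remove most of this work. First, each message is a fixed matrix times one past quantizer output. This holds whether or not anything has been decoded correctly. Second, the encrypted loop has only one trajectory, so it is enough to exhibit it. All estimates can therefore be made in a loop that has no modulus, decoder or saturation.

The scheme is entirely that of [7]. We also keep its observer error recursion, its estimates for the first message and the sensor, and its use of a vanishing perturbation. Bounds for quantized deadbeat observers appeared earlier in [8], and identifying a trajectory by uniqueness is a standard device.

Section II describes the scheme. Section III proves the message identity and then the theorem. Section IV gives an example and Section V concludes. The Appendix shows that the design parameters exist.

**Notation.** We write $\|\cdot\|$ for the $\infty$-norm and its induced norm, $\rho$ for the spectral radius, and $\operatorname{col}$ for stacking vectors. The map $Q$ rounds each entry to the nearest integer, with ties away from zero, so $\|Q(\chi)-\chi\|\le\frac12$. A quantizer of range $R_Q$ agrees with $Q$ when $\|\chi\|<R_Q+\frac12$ and is *saturated* otherwise. For a real vector $\chi$, let $\langle\chi\rangle:=\chi-q\lfloor\chi/q+\frac12\rfloor$, entry by entry. Then

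$$
\langle\chi+qk\rangle=\chi\quad\text{if }\|\chi\|<q/2\text{ and }k\text{ is an integer vector.}\tag{1}
$$

## II. Framework

### A. Additively homomorphic encryption

Ciphertexts are written in bold. As in [7], the cryptosystem has operations $\oplus$ and $\cdot$ such that, modulo $q$,

$$
\mathrm{Dec}(\mathrm{Enc}(k))\equiv k,\quad
\mathrm{Dec}(\mathbf c\oplus\mathbf c')\equiv\mathrm{Dec}(\mathbf c)+\mathrm{Dec}(\mathbf c'),\quad
\mathrm{Dec}(M\cdot\mathbf c)\equiv M\,\mathrm{Dec}(\mathbf c)
$$

for integer vectors $k$ and integer matrices $M$, both reduced modulo $q$ before use. Hence an integer linear recursion, run on ciphertexts, decrypts to its true values modulo $q$.

### B. Problem formulation

The process and the pre-given controller, with reference $r(t)$, are

$$
x_p(t+1)=Ax_p(t)+Bu(t),\qquad y_p(t)=Cx_p(t),\tag{2}
$$

$$
\begin{aligned}
x(t+1)&=Fx(t)+Gy_p(t)+Rr(t),\\
u(t)&=Hx(t)+Jy_p(t)+Sr(t),
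\end{aligned}\tag{3}
$$

where $x_p(t)\in\mathbb R^n$. A solution of (2)–(3), from any initial state, is called *nominal* and is written $(x_p^*,x^*,u^*)$.

**Assumption 1.** The matrices in (2)–(3) and $x(0)$ are rational, a bound on $\|x_p(0)\|$ is known, $(A,C)$ is observable, and $\rho(A_{\rm cl})<1$, where

$$
A_{\rm cl}:=\begin{bmatrix}A+BJC&BH\\ GC&F\end{bmatrix}.
$$

**A review of the scheme in [7].** Fix a rational initial estimate $r_e(0)$ of the reference. Choose $L$ with $\rho(A-LC)=0$, positive numbers $s_1,s_2,l(0)$, and $\omega\in(0,1)$ such that

$$
\frac{C}{s_1},\ \frac{H}{s_2},\ \frac{JC}{s_2},\ \frac{S}{s_2},\ \frac A\omega,\ \frac{s_2B}\omega,\ \frac L\omega,\ \frac F\omega,\ \frac{GC}\omega,\ \frac R\omega,\ \frac1\omega,\ \frac{x(0)}{l(0)},\ \frac{r_e(0)}{l(0)}\tag{4}
$$

have integer entries. This is always possible (see the Appendix), and any such choice is allowed. The quantization step is $l(t):=\omega^tl(0)$.

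*Controller.* The controller receives encrypted integer vectors $a(t)$ from the sensor and $b(t)$ from the reference provider. In unscaled plaintext, its equations are

$$
\begin{aligned}
x_o(t+1)&=Ax_o(t)+Bu_e(t)+l(t)La(t),\\
r_e(t+1)&=r_e(t)+l(t)b(t),\\
x_e(t+1)&=Fx_e(t)+GCx_o(t)+Rr_e(t),\\
u_e(t)&=Hx_e(t)+JCx_o(t)+Sr_e(t),
\end{aligned}\tag{5}
$$

with $x_o(0)=0$ and $x_e(0)=x(0)$. Put $y_o:=Cx_o$ and $z_e:=(x_o,x_e,u_e)$.

One operator describes both the messages and the actuator. For a sequence $z=(z_1,z_2,z_3)$, let

$$
\begin{aligned}
f_z(t)&:=z_2(t)-Fz_2(t-1)-GCz_1(t-1)\quad(t\ge1),\qquad f_z(0):=Rr_e(0),\\
g_z(t)&:=z_3(t)-Hz_2(t)-JCz_1(t)\quad(t\ge0),
\end{aligned}
$$

and for $t\ge1$ let

$$
Dz(t):=\begin{bmatrix}z_1(t)-Az_1(t-1)-Bz_3(t-1)\\ f_z(t)-f_z(t-1)\\ \big(g_z(t)-g_z(t-1)\big)/s_2\end{bmatrix}.
$$

The messages $\alpha,\beta,\gamma$ of [7] are the three blocks of

$$
m(t):=Dz_e(t)/l(t).\tag{6}
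$$

In the variables $x_o/l$, $r_e/l$, $x_e/l$ and $u_e/(s_2l)$, equations (5)–(6) and the output $y_o/(s_1l)$ have integer coefficients and integer initial data, by (4). The controller evaluates them in this form on ciphertexts. It sends $\mathbf m(t)$ to the actuator and $\mathbf y_o(t)$ to the sensor. By Section II-A,

$$
\mathrm{Dec}(\mathbf m(t))\equiv m(t),\qquad \mathrm{Dec}(\mathbf y_o(t))\equiv\frac{y_o(t)}{s_1l(t)}\pmod q.\tag{7}
$$

*Decoders.* The actuator keeps $z^a=(x_o^a,x^a,u^a)$, starts from $z^a(0)=z_e(0)$, and applies $u=u^a$ to (2). The actuator (for $t\ge1$) and the sensor (for $t\ge0$) use, respectively,

$$
\begin{aligned}
Dz^a(t)&=l(t)\big\langle\mathrm{Dec}(\mathbf m(t))\big\rangle,\\
y_o^s(t)&=y_p(t)+s_1l(t)\Big\langle\mathrm{Dec}(\mathbf y_o(t))-\frac{y_p(t)}{s_1l(t)}\Big\rangle.
\end{aligned}\tag{8}
$$

Solving the first equation block by block for $x_o^a(t)$, $x^a(t)$ and $u^a(t)$ gives the three actuator updates of [7]. The start-up values are left implicit there; see Remark 2.

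*Quantizers.* The loop is closed by

$$
a(t)=Q\Big(\frac{y_p(t)-y_o^s(t)}{l(t)}\Big),\qquad b(t)=Q\Big(\frac{r(t)-r_e(t)}{l(t)}\Big),\tag{9}
$$

where the reference provider keeps its own copy of $r_e$. We work with the unlimited quantizer $Q$ and bound its arguments. This covers every run with unsaturated quantizers of finite range, which is the case treated in [7].

We call (2), (5)–(9) the *encrypted loop*. Given the past, its equations determine $x_p,r_e,z_e,m,z^a,y_o^s,a,b$ at time $t$, in this order. **It therefore has exactly one plaintext trajectory for given initial data and reference.**

## III. Controller analysis

### A. Preliminary results

**Proposition 1.** For arbitrary inputs $a,b$ in (5), with $b(-1):=0$, and every $t\ge1$,

$$
m(t)=\operatorname{col}\Big(\frac{L}{\omega}\,a(t-1),\ \frac{R}{\omega^2}\,b(t-2),\ \frac{S}{s_2\omega}\,b(t-1)\Big).\tag{10}
$$

**Proof.** The first block is the first line of (5). With $r_e(-1):=r_e(0)$, the last two lines say that $f_{z_e}(t)=Rr_e(t-1)$ and $g_{z_e}(t)=Sr_e(t)$. By the second line, their increments are $l(t-2)Rb(t-2)$ and $l(t-1)Sb(t-1)$. Substitute in (6). ∎

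Define the *ideal loop* by replacing the decoders (8) with

$$
z^a=z_e,\qquad y_o^s=y_o.\tag{11}
$$

In this loop, set $e_o:=(x_p-x_o)/l$ and $e_r:=(r-r_e)/l$, so that $a=Q(Ce_o)$ and $b=Q(e_r)$.

**Lemma 1.** Let $N:=(A-LC)/\omega$. In the ideal loop, for all $t\ge0$,

$$
\|e_o(t)\|\le\|e_o(0)\|\max_{0\le k<n}\|N^k\|+\frac1{2\omega}\sum_{k=0}^{n-1}\|N^kL\|.
$$

The error $e_r$ is bounded if and only if $r(t+1)-r(t)=O(\omega^t)$. If $r$ is constant, then $\|e_r(t)\|\le\frac1{2\omega}$ for $t\ge1$.

**Proof.** By (2) and (5),

$$
\begin{aligned}
\omega e_o(t+1)&=(A-LC)e_o(t)+L\big[Ce_o(t)-a(t)\big],\\
\omega e_r(t+1)&=\big[e_r(t)-b(t)\big]+\big(r(t+1)-r(t)\big)/l(t).
\end{aligned}\tag{12}
$$

Both square brackets are rounding errors, of norm at most $\frac12$. Iterating the first line and using $N^n=0$ gives the bound on $e_o$. The second line gives the claims on $e_r$. ∎

Let $C_e\ge\frac12$ be any bound on $\|e_o(t)\|$ for all $t$. The constant $C_e$ of [7] bounds the Euclidean norm along the same recursion, so it is admissible.

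**Assumption 2.** There is a constant $C_r$ with $\|e_r(t)\|\le C_r$ for all $t\ge0$.

This assumption cannot be dropped. The signal $e_r$ is the same in both loops and is the argument of a quantizer, so it saturates every finite range if it is unbounded. The proof in [7] uses a constant reference and $C_r=\frac1{2\omega}$. By Lemma 1, that value is valid exactly when $\|r-r_e(0)\|\le l(0)/(2\omega)$.

### B. Main result

**Theorem 1.** Consider the encrypted loop, with the parameters and start-up values of Section II-B, under Assumptions 1 and 2. Suppose that

$$
q>\max\Big\{\frac{2C_e\|[LC\ \ L]\|}{\omega},\ \frac{(2C_r+1)\|R\|}{\omega^2},\ \frac{(2C_r+1)\|S\|}{s_2\omega},\ \frac{2C_e\|C\|}{s_1}\Big\}.\tag{13}
$$

Then the following hold for every nominal solution.

1. For all $t$, we have $x_o^a=x_o$, $x^a=x_e$, $u^a=u_e$ and $y_o^s=y_o$. Moreover, $u_e(t)-u^*(t)\to0$.
2. The process is asymptotically stable, in the sense that $x_p(t)-x_p^*(t)\to0$. Quantizers of range $R_Q$ never saturate, and so give the same trajectory, if $R_Q+\frac12>\max\{\|C\|C_e,\ C_r\}$.

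Taking $C_r=\frac1{2\omega}$ gives [7, Theorem 1] with exactly its thresholds, because $(1+1/\omega)\|M\|=\|[M/\omega\ \ {-M}]\|$ for $M=R,S$.

**Proof.**

**Step 1 (the two loops coincide).** Take the trajectory of the ideal loop. Both $e_o$ and $a-Ce_o$ have norm at most $C_e$, so

$$
\|La\|=\big\|[LC\ \ L]\operatorname{col}(e_o,\,a-Ce_o)\big\|\le C_e\|[LC\ \ L]\|.
$$

Also $\|b\|\le C_r+\frac12$. By (10) and (13), the vectors $m$ and $(y_o-y_p)/(s_1l)=-Ce_o/s_1$ have norm less than $q/2$. If the encrypted controller is fed these sequences $a,b$, then (7) and (1) show that the right-hand sides of (8) equal $Dz_e(t)$ and $y_o(t)$. By (11), so do the left-hand sides.

The ideal trajectory thus satisfies all the equations of the encrypted loop, and is therefore its unique trajectory. This proves the four equalities. The quantizer arguments are $Ce_o$ and $e_r$, which proves the claim on saturation.

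**Step 2 (convergence).** Let $\xi:=\operatorname{col}(x_o-x_p^*,\,x_e-x^*)$. Subtracting (2)–(3) from (5) and using $r_e=r-le_r$ gives

$$
\xi(t+1)=A_{\rm cl}\,\xi(t)+l(t)\begin{bmatrix}La(t)-BSe_r(t)\\-Re_r(t)\end{bmatrix}.\tag{14}
$$

The input is $O(\omega^t)$ and $\rho(A_{\rm cl})<1$, so $\xi(t)\to0$. Hence

$$
u_e-u^*=[JC\ \ H]\,\xi-lSe_r\to0,\qquad x_p-x_p^*=[I\ \ 0]\,\xi+le_o\to0.\qquad∎
$$

The remarks below are not needed for the proof.

**Remark 1.** For constant $r$, the nominal loop has a unique equilibrium. Taking it as the nominal solution shows that $x_p$ converges to its equilibrium value. This convergence is the stability property established in [7].

Lyapunov stability also holds for the ideal loop, with $l(0)$ fixed and arbitrary real initial states. Put $\eta:=l\operatorname{col}(e_o,e_r)$, so that $(\xi,\eta)$ are linear coordinates centered at the equilibrium. Since $\|Q(\chi)-\chi\|\le\|\chi\|$, equation (12) and Lemma 1 give constants $K,c$ such that

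$$
\|\eta(t)\|\le\min\{K^t\|\eta(0)\|,\ c\,\omega^t\}\quad\text{whenever }\|\eta(0)\|\le1.
$$

Thus $\sup_t\|\eta(t)\|\to0$ as $\eta(0)\to0$. The input in (14) is bounded by a constant times $\|\eta(t)\|$, so $\sup_t\|\xi(t)\|\to0$ as $(\xi(0),\eta(0))\to0$.

**Remark 2.** The actuator must be told $x(0)$, both here and in [7]. The bound on $q$ does not involve $x(0)$, and adding $q\,l(0)$ times an integer vector to $x(0)$ changes none of the residues that the controller stores. Our particular start-up is otherwise inessential. If the controller and the actuator share other memory contents at negative times, only the messages at $t\le1$ change. Step 1 applies as long as those are decoded correctly, which is also the base case needed by the induction in [7].

**Remark 3.** The matrices in (10) have integer entries. The actuator could therefore compute $m(t)$ modulo $q$ from forwarded ciphertexts of $a$ and $b$, and Theorem 1 would hold with the same modulus. This takes $\dim y_p+\dim r$ ciphertexts per step in place of $\dim x_p+\dim x+\dim u$.

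## IV. Example

The following scalar case can be checked by hand. Let

$$
A=L=2,\quad B=C=S=1,\quad F=G=R=\tfrac12,\quad H=-1,\quad J=-2,
$$

so that $\rho(A_{\rm cl})=1/\sqrt2$. Take $\omega=\frac12$, $s_1=s_2=l(0)=1$, $x(0)=r_e(0)=0$, $x_p(0)=\frac35$ and $r=\frac23$.

By (12), $e_o(t)=\frac85(-1)^t$ for $t\ge1$ and $e_r(t)=\frac23(-1)^t$ for $t\ge0$. With $C_e=2$ and $C_r=1$, Theorem 1 applies with $q=33$ and $R_Q=2$. By (10),

$$
m(1)=\operatorname{col}(4,0,2),\qquad m(t)=(-1)^{t-1}\operatorname{col}(8,-2,2)\quad(t\ge2).
$$

The messages stay below $q/2$, although $x_e(t)\to\frac23$ and so the integer state $x_e(t)/l(t)$ grows like $2^t$.

## V. Conclusions

The stabilization theorem of [7] follows from the message identity (10), bounds on two rounding errors, and the uniqueness of the closed-loop trajectory. The same proof, with adjusted thresholds, covers references with increments $O(\omega^t)$. For any other reference, the scheme saturates every quantizer of finite range.

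## Appendix

**Existence of the parameters in (4).** We first find a rational $L$ with $(A-LC)^n=0$. This is the classical deadbeat construction by nested subspaces (compare [9]), carried out over $\mathbb Q$. Define increasing spaces of rational row vectors by

$$
V_0:=\{0\},\qquad V_{k+1}:=\{p\in\mathbb Q^{1\times n}:\ pA-hC\in V_k\text{ for some rational row }h\}.
$$

By observability, each $p\in\mathbb Q^{1\times n}$ satisfies $pA^n=\sum_{j=0}^{n-1}h_jCA^{n-1-j}$ for some rational rows $h_j$. The recursion $p_0=p$, $p_{j+1}=p_jA-h_jC$ then ends at $p_n=0$, so $p\in V_n$. Hence $V_n=\mathbb Q^{1\times n}$.

Choose a basis of $V_1$ and extend it successively to $V_2,\dots,V_n$. For a basis vector $p$ added at stage $k+1$, set $pL:=h$, where $pA-hC\in V_k$. This defines a rational $L$ with $V_{k+1}(A-LC)\subseteq V_k$, so $(A-LC)^n=0$.

Now take $1/s_1$, $1/s_2$, $1/l(0)$, and finally $1/\omega\ge2$, to be positive common denominators of the corresponding numerators in (4). Replacing $1/\omega$ by a large multiple also ensures $\|r(0)-r_e(0)\|\le l(0)/(2\omega)$. ∎
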